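# How Small Can the Singular Values Be? A Sharp Threshold for Patch-Robust Gaussian Detection by Constant-Depth Vision Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the maximum singular values of attention weights has been proposed as a route to robust Vision Transformers (ViTs). We show that robustness can also require these singular values to be large, and we find the threshold on a basic task. The network must decide, with unit margin, whether $N$ Gaussian patches in $\mathbb R^d$ share a nonzero mean, while an adversary replaces a fixed small fraction of the patches. Let $\beta$ be the largest product of query and key singular values, and let $G$ be the product of the remaining Lipschitz constants. On clean images, $\beta=0$ and $G=O(\sqrt d)$ suffice. Under attack, a ViT of fixed depth and any width has robust accuracy at most $0.51$ unless $G^2e^\beta\ge N/\mathrm{polylog}\,N$. This holds for a fixed signal strength once $d$ exceeds a depth-dependent power of $\log N$. Conversely, when the signal exceeds an absolute constant, for every $\beta\le\log N$ one attention layer is robust with $G^2e^\beta=O(d^2N\log N)$. Its tokenwise map is the value of a convex program. Hence the threshold is $G^2e^\beta=N^{1+o(1)}$ when $N=d^{\omega(1)}$ and $\log N=d^{o(1)}$. The lower bound comes from a general attack that resamples attention sinks and reduces a network below the threshold to statistical queries.

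## 1 Introduction

Vision Transformers can be misled by an attacker who controls a few image patches [7, 8]. SpecFormer, by Hu et al. [1], aims to improve their robustness through Maximum Singular Value Penalization (MSVP). It adds $\sigma_{\max}^2(W^Q)+\sigma_{\max}^2(W^K)+\sigma_{\max}^2(W^V)$ to the loss for every head. The justification is an upper bound on the local Lipschitz constant of attention, which later work has sharpened [4, 5].

Such bounds improve whenever the singular values shrink, so they cannot say how far the penalty should be pushed. Hu et al. remark that overly strong constraints restrict the model. This leaves a basic question open: *how small can the singular values of a robust ViT be, and can the constraint destroy robustness while clean accuracy is still attainable?*

We answer this question for Gaussian signal detection under patch replacement, at fixed depth and unrestricted width. Write $\beta$ for the largest value of $\sigma_{\max}(W^Q)\sigma_{\max}(W^K)$, with tokens normalized to the unit ball. Write $G$ for the product of all other Lipschitz constants after the embedding. When $N=d^{\omega(1)}$ and $\log N=d^{o(1)}$, robust classification with unit margin becomes possible at

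$$G^2e^{\beta}=N^{1+o(1)} .$$

Below this curve, robust accuracy is at most $0.51$, although nearly perfect clean accuracy is available with $\beta=0$ and $G=O(\sqrt d)$. For every $\beta\le\log N$, a one-layer network on the curve has robust accuracy tending to one. In particular, if $G=N^{o(1)}$, the smallest query–key penalty of a robust network is $(2+o(1))\log N$.

The exact exponent is the main difficulty. A single attention weight can be of order $e^{2\beta}/N$, so a network can read individual patches already at $\beta\approx\frac12\log N$. We prove that only a small fraction of the tokens, the *sinks*, can receive much more than $e^\beta/N$. Our attack resamples the sinks layer by layer, in a way that barely disturbs earlier layers. The network is then left with population averages. This reduction does not depend on the Gaussian task.

## 2 Related Work

### 2.1 Adversarial Robustness

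Spectral norm regularization goes back to Yoshida and Miyato [2]. Robustness is known to be able to cost model complexity [9], computation [10] or parameters [11]. Liang and Huang [12] observed empirically that large layer norms need not harm the robustness of convolutional networks. Our result is a cost in the singular values themselves, which width cannot offset.

Our task is robust Gaussian mean testing [13, 15]. The hard distributions use moment matching in a hidden subspace, a method from the statistical query [26] lower bounds of Diakonikolas, Kane and Stewart [13]. Dagan and Feldman [14] matched moments by adding a small, widely spread component, to defeat non-adaptive queries. We iterate a construction of that kind, in the manner of round elimination [22]. Our robust network uses a convex statistic related to the semidefinite programs of Cheng, Diakonikolas and Ge [16].

### 2.2 Robustness and Expressivity of Transformers

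The Lipschitz constant of attention is studied in [1, 3–6]. Hahn [17] showed that one token has influence $O(1/N)$ under soft attention with fixed weights. He also analyzed hard attention by fixing inputs layer by layer, an idea that our attack adapts to soft attention.

Logarithmic score scaling appears in work on length generalization [18] and rank collapse [19]. Abbe et al. [20] found a transition between statistical queries and sample access for gradient descent. As in Sanford et al. [21], we allow general tokenwise maps. To our knowledge, no earlier work gives matching bounds on the singular values needed for robust accuracy.

## 3 Preliminaries

Throughout, $N\ge3$, logarithms are natural, and $C,c>0$ are absolute constants that may change from line to line. We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Networks.** An image is $X=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^d$. An $L$-layer ViT starts from $z_i^0=e_i(x_i)$, where the embeddings $e_i$ are arbitrary measurable maps that may depend on the position. Layer $\ell$ has $H\le N$ heads and computes

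$$u_i=\pi_\ell(z_i^{\ell-1}),\qquad a_i^h=\sum_j\operatorname{softmax}_j\big(\langle W_\ell^{Q,h}u_i,W_\ell^{K,h}u_j\rangle\big)W_\ell^{V,h}u_j,\qquad z_i^\ell=F_\ell(z_i^{\ell-1},a_i^1,\dots,a_i^H).$$

The output is $f(X)=g\big(\frac1N\sum_i\pi_{L+1}(z_i^L)\big)\in\mathbb R$.

The maps $\pi_\ell,F_\ell,g$ are Lipschitz for Euclidean norms, and each $\pi_\ell$ takes values in the unit ball. All widths are arbitrary. Thus $\pi_\ell$ models normalization, and $F_\ell$ contains the output projection, residual connections and MLP. The normalization radius and the usual factor $1/\sqrt D$ are absorbed into the weights.

**Definition 1 (Score scale and gain).** Put $[\phi]=\max\{1,\operatorname{Lip}\phi\}$ and

$$\beta=\max_{\ell,h}\sigma_{\max}(W_\ell^{Q,h})\,\sigma_{\max}(W_\ell^{K,h}),\qquad G=[g][\pi_{L+1}]\prod_{\ell=1}^LG_\ell,$$

where $G_\ell=[F_\ell][\pi_\ell]\big(1+\sum_h\sigma_{\max}(W_\ell^{V,h})\big)$.

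**Task.** Draw a fair label $y\in\{0,1\}$ and a uniform unit vector $v\in\mathbb R^d$. Given these, the patches are independent with law $\mathcal N(ybv,I_d)$, where $b$ is the signal strength.

**Definition 2 (Robust accuracy).** $\mathrm{Acc}_\varepsilon(f)$ is the probability that $(2y-1)f(\tilde X)\ge1$ for every $\tilde X$ obtained by replacing at most $\varepsilon N$ patches.

A margin is needed because rescaling $g$ preserves the sign of $f$. For a margin $\gamma<1$, the lower bound below applies with $G/\gamma$ in place of $G$.

The clean task is easy. Let $100\le b\le\sqrt d$ and $N\ge d$, and let $\hat x$ be the projection of $x$ onto the ball of radius $3\sqrt d$. Then $f=|\frac1N\sum_i\hat x_i|-b/2$ has $\beta=0$ and $G=3\sqrt d$. Its clean accuracy tends to one as $d\to\infty$.

## 4 Theoretical Analysis

**Theorem 1 (Small singular values preclude robustness).** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $0<\varepsilon\le1/4$ and*

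$$1\le b\le\frac{\varepsilon^2\,d^{\,4^{-(L+1)}}}{CL^2\log^3N}.\tag{1}$$

*Every $L$-layer ViT with*

$$G^2e^\beta\le\frac{\varepsilon^8N}{(C\log N)^{2L+1}}\tag{2}$$

*has $\mathrm{Acc}_\varepsilon(f)\le0.51$.*

**Theorem 2 (Matching construction).** *Let $0<\varepsilon\le1/4$, $100\le b\le\sqrt d$ and $N\ge d$. For every $\beta\in[0,\log N]$ there is a one-layer, one-head ViT with score scale $\beta$ such that*

$$G^2e^\beta\le Cd^2N\log N\qquad\text{and}\qquad\mathrm{Acc}_\varepsilon(f)\ge1-200e^{-d/2}.$$

*At $\beta=\log N$ its width is $O(d^2+\log^3N)$.*

**Corollary 1 (Threshold).** *Fix $L\ge1$, $0<\varepsilon\le1/4$ and $b\ge100$. Let $d\to\infty$ with $N=d^{\omega(1)}$ and $\log N=d^{o(1)}$. Call an $L$-layer ViT robust if $\mathrm{Acc}_\varepsilon\ge0.6$.*

1. *The infimum of $G^2e^\beta$ over robust networks is $N^{1+o(1)}$.*
2. *Robust networks with $G=N^{o(1)}$ satisfy*
$$\sum_{\ell,h}\big[\sigma^2_{\max}(W_\ell^{Q,h})+\sigma^2_{\max}(W_\ell^{K,h})\big]\ge(2-o(1))\log N,$$
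*and some such networks attain $2\log N$.*

Theorem 1 has three ingredients. The first explains why $e^\beta$ appears in place of $e^{2\beta}$.

**Proposition 1 (Sinks are rare).** *Let $\alpha$ be a probability measure on the unit ball of a Euclidean space. Let $s\ge0$ and $\delta>0$. The set*

$$B=\Big\{u:\ e^{\langle q,u\rangle}>\frac{e^s}{\delta}\int e^{\langle q,u'\rangle}d\alpha(u')\ \text{ for some }|q|\le s\Big\}$$

*has $\alpha(B)\le\delta$.*

*Proof.* Suppose $\alpha(B)>0$, and let $m$ be the mean of $\alpha$ conditioned on $B$. The average of $|u-m|^2$ over $B$ is at most $1$, so some $u\in B$ has $|u-m|\le1$. By Jensen's inequality, every $|q|\le s$ satisfies

$$\int e^{\langle q,u'\rangle}d\alpha(u')\ge\alpha(B)e^{\langle q,m\rangle}\ge\alpha(B)e^{\langle q,u\rangle-s}.$$

Since $u\in B$, this forces $\alpha(B)<\delta$. ∎

So in each layer, all but $\delta N$ tokens receive weight at most $e^\beta/(\delta N)$ from every query of every head.

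The second ingredient applies to any pair of patch distributions that a few rounds of averaging cannot distinguish.

**Definition 3 (Chain).** Let $O_1,\dots,O_T$ be independent random variables. Let $\mu_t$ be a distribution on $\mathbb R^d$ determined by $O_1,\dots,O_t$, and let $\mu^0,\mu^1$ be distributions determined by $O_1,\dots,O_T$. They form a $(T,\tau)$-chain if

$$\mathbb E_{O_t,\dots,O_T}\|\mu_t(\varphi)-\mu^y(\varphi)\|\le\tau$$

for all $t$ and $y$, all values of $O_1,\dots,O_{t-1}$, and all measurable maps $\varphi$ into the unit ball of a separable Hilbert space.

In words, $\mu_t$ answers the statistical queries of round $t$ without knowing $y$.

**Theorem 3 (Reduction to statistical queries).** *Let $L\ge1$ and $0<\varepsilon\le1/4$. Let $f$ be an $L$-layer ViT satisfying (2), and take any $(2L+1,N^{-14})$-chain. There are jointly distributed images $X'^{\,y},X^y$, for $y\in\{0,1\}$, with two properties.*

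1. *Given $O_1,\dots,O_{2L+1}$, the patches of $X'^{\,y}$ are independent with law $\mu^y$.*
2. *With probability at least $0.99$, each $X^y$ differs from $X'^{\,y}$ in at most $\varepsilon N/2$ patches, and $|f(X^0)-f(X^1)|\le1$.*

The third ingredient supplies a chain for our task.

**Proposition 2 (A Gaussian chain).** *Let $T\ge1$, $0<\varepsilon\le1/4$ and $1\le b\le\varepsilon^2d^{\,2^{-(T+1)}}/(CT^2\log^3N)$. There is a $(T,N^{-14})$-chain, and a uniformly distributed unit vector $v$ determined by $O_1,\dots,O_T$, such that $d_{\rm TV}(\mu^y,\mathcal N(ybv,I_d))\le\varepsilon/4$ for both $y$.*

The proofs are in Appendices A–C.

**Comparison with Existing Bounds.** The table shows what the closest results control.

| Work | Model | Conclusion |
|---|---|---|
| Hu et al. [1] | One attention layer | Local Lipschitz upper bound with a factor $N(N+1)$ |
| Castin et al. [4] | One attention layer | Lipschitz growth $\sqrt N$, tight for moderate $N$ |
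| Hahn [17] | Fixed depth and weights | One token has influence $O(1/N)$ |
| [13, 14] | Statistical queries | Lower bounds without access to individual samples |
| This paper | Fixed depth, any width | Robust Gaussian detection at $G^2e^\beta=N^{1+o(1)}$, in the regime of Corollary 1 |

A statistical query lower bound alone does not reach this threshold. Give one small window of patches the score $\beta$ and all other patches the score $-\beta$. At $\beta\approx\frac12\log N$ the network reads this window directly, and independent contamination spoils only a small part of it. The attacker must therefore use the weights.

## 5 The Attack and the Robust Network

### 5.1 Sink Resampling

Deleting the sinks of layer $\ell$ would change the averages in earlier layers, and hence change which tokens are sinks. We resample them from the chain instead. The replacements have almost the same statistics as the originals but do not depend on the label.

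The attack marks each position as *live* or *frozen*. A frozen position $j$ holds its final patch $x_j$. A live position has a set $A_j\subseteq\mathbb R^d$ known to contain its original patch $x_j'$.

The attack also builds reference maps $\bar z_j^\ell(x)$ of a single patch, and we put $\bar u_j^\ell=\pi_\ell\circ\bar z_j^{\ell-1}$. For a distribution $\nu$, let $\alpha_\ell[\nu]$ be the law of $\bar u_j^\ell(x)$ in the current state. Here $j$ is uniform, $x=x_j$ if $j$ is frozen, and $x\sim\nu(\cdot\mid A_j)$ if $j$ is live. Conditioning on a null set is defined arbitrarily. Finally, put

$$Y_\alpha(q)=\int e^{\langle q,u\rangle/8}d\alpha(u).$$

The factor $1/8$ makes this quantity stable under sampling.

**Algorithm 1 (Sink resampling).** Set $\delta=\varepsilon/(4L)$. Initially all positions are live, $A_j=\mathbb R^d$ and $\bar z_j^0=e_j$. Step $\ell=1,\dots,L$ has three parts.

1. *Find sinks.* Put $\alpha^-=\alpha_\ell[\mu_{2\ell-1}]$. For live $j$, let $B_j$ be the set of $x\in A_j$ such that
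$$e^{\langle q,\bar u_j^\ell(x)\rangle/8}>2\delta^{-1}e^{\beta/8}\,Y_{\alpha^-}(q)\quad\text{for some }|q|\le\beta.$$
2. *Resample.* For live $j$ with $x_j'\in B_j$, freeze $j$ with a fresh patch $x_j\sim\mu_{2\ell}(\cdot\mid B_j)$. For the other live $j$, replace $A_j$ by $A_j\setminus B_j$.
3. *Advance.* Put $\alpha^+=\alpha_\ell[\mu_{2\ell}]$ in the new state. Set $\bar z_i^\ell(x)=F_\ell(\bar z_i^{\ell-1}(x),\bar a^1,\dots,\bar a^H)$, where
$$\bar a^h=W_\ell^{V,h}\,\frac{\int e^{\langle q,u\rangle}u\,d\alpha^+}{\int e^{\langle q,u\rangle}d\alpha^+},\qquad q=(W_\ell^{K,h})^\top W_\ell^{Q,h}\bar u_i^\ell(x).$$

At the end, put $x_j=x_j'$ at live positions and return $X$. The *reference output* is $\bar f=g\big(\int u\,d\alpha_{L+1}[\mu_{2L+1}]\big)$.

### 5.2 Window Voting

The network of Theorem 2 uses its scores to form windows, as Swin [23] does by design. Each window then casts a robust vote. Put

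$$M=\max\Big\{1,\Big\lfloor\min\Big(\frac{e^\beta}{100\sqrt d},\frac Nd\Big)\Big\rfloor\Big\},\qquad n=\lfloor N/M\rfloor,\qquad\lambda=(1+\beta)^{-1/2},\qquad R=3\sqrt d.$$

Form $M$ windows of $n$ positions, and embed the leftover positions as $0$. Choose unit vectors $k_1,\dots,k_M$ with pairwise inner products at most $\lambda^2$. Random vectors in dimension $O((1+\beta)^2\log N)$ provide such a family. Embed the patch $x$ in slot $s$ of window $m$ as

$$\big(\sqrt{1-\lambda^2}\,k_m,\ \lambda\,\mathbf e_s\otimes\hat x/R\big).$$

Let $W^Q=W^K$ be $\sqrt\beta$ times the projection onto the first block, and let $W^V$ be the projection onto the second. Let $\pi_1,\pi_2$ be projections onto the unit ball. Define

$$\psi(w_1,\dots,w_n)=\max_{P\succeq0,\ \operatorname{tr}P=1}\ \frac1n\sum_{s=1}^n\min\Big\{1,\frac{4\,w_s^\top Pw_s}{b^2}\Big\}.$$

This maximizes a concave function over a convex set. Finally, set $F_1(z,a)=\psi(nRa/\lambda)$ and $g(t)=8t-4$.

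## 6 Conclusion

For Gaussian detection at fixed depth, robustness to patch replacement imposes a lower bound on singular values that clean accuracy does not. In the regime of Corollary 1, the boundary is $G^2e^\beta=N^{1+o(1)}$.

The result has limits. It concerns patch replacement and says nothing about the small-norm attacks evaluated in [1]. It is asymptotic, and the two bounds differ by a factor $d^2\,\mathrm{polylog}\,N$. The robust network uses a general Lipschitz tokenwise map rather than a two-layer MLP. Score scales reported for pretrained language models [4] lie well above $\log N$, so the theorem marks how far penalization can go and does not show that moderate penalization is harmful.

## A Proof of Theorem 3

Since $G\ge1$ and $\beta\ge0$, condition (2) implies that $N$ exceeds a large absolute constant, that $\beta,L\le\log N$, and that $\varepsilon\ge N^{-1/8}$.

For $|u|\le1$, put $\Phi(u)=\bigoplus_{p\ge0}u^{\otimes p}/(p+2)$, so that $\|\Phi(u)\|\le1$. Expanding the exponential gives, for every signed measure $\sigma$ on the unit ball,

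$$\Big\|\int e^{\langle q,u\rangle}(1,u)\,d\sigma\Big\|\le(5+2|q|)\,e^{|q|}\,\|\sigma(\Phi)\|.\tag{3}$$

Fix $y$, write $\mu=\mu^y$, and run Algorithm 1 on $X'\sim\mu^{\otimes N}$. The *transcript* lists the positions frozen at each step and their new patches. Together with $O=(O_t)$, it determines all sets, all reference maps and $\bar f$, by rules that do not involve $y$.

Given $O$, specifying the transcript imposes a separate condition on the randomness of each position. Hence, given $O$ and the transcript so far, the live originals are independent with laws $\mu(\cdot\mid A_j)$.

### A.1 The transcript hides the label

At step $\ell$, call $B_j$ and $A_j\setminus B_j$ the *cells* of the live position $j$. The position *enters* the cell containing $x'_j$.

The quantity $\mathbf 1\{j\text{ live}\}/\mu(A_j)$ is a supermartingale starting at $1$, and a cell $E$ is entered with conditional probability $\mu(E)/\mu(A_j)$. So at a given step, $j$ enters a cell with $\mu(E)<N^{-2}$ with probability at most $2N^{-2}$. Except with probability $2L/N$, every entered cell has mass at least $N^{-2}$.

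Consider the following queries, for live $j$.

- In round $2\ell-1$, for $\ell\le L+1$: the map $\mathbf 1_{A_j}\Phi(\bar u_j^\ell)$.
- In round $2\ell$, for $\ell\le L$: the maps $\mathbf 1_E\Phi(\bar u_j^{m})$, for both cells $E$ of step $\ell$ and all $m\le\ell$.

Call a round-$t$ query $\varphi$ *accurate* if $\|\mu_t(\varphi)-\mu(\varphi)\|\le N^{-10}$. The first coordinate of $\Phi$ is $1/2$. So an accurate query $\mathbf 1_E\Phi(\bar u)$ gives

$$|\mu_t(E)-\mu(E)|\le2N^{-10},\qquad\mu(E)\,\big\|\mu_t(\Phi(\bar u)\mid E)-\mu(\Phi(\bar u)\mid E)\big\|\le3N^{-10}.\tag{4}$$

Define an *ideal* transcript by freezing each live $j$ independently with probability $\mu_{2\ell}(B_j\mid A_j)$, in place of $\mu(B_j\mid A_j)$. It does not depend on $y$. Its round-$t$ queries depend only on $O_1,\dots,O_{t-1}$ and independent randomness. There are at most $N^2$ queries. By the chain property and Markov's inequality, all are accurate except with probability $N^{-2}$.

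Suppose the real and ideal transcripts agree so far, the queries are accurate, and all live $j$ have $\mu(A_j)\ge N^{-2}$. By (4), the two freezing probabilities differ by at most $CN^{-8}$. The replacements have the same law in both processes. We can therefore couple the processes so that, except with probability $CL/N$:

- the two transcripts agree;
- every query is accurate;
- every entered cell has mass at least $N^{-2}$.

Couple the runs for $y=0$ and $y=1$ to the same ideal transcript. They then have the same $\bar f$, except with probability $CL/N$.

It remains to show that each run respects the budget and has $|f(X)-\bar f|\le1/2$. Each estimate below is conditional on $O$ and on a part of the transcript. We use it when the queries and entered cells determined by that part have the last two properties above.

### A.2 Few patches are replaced

Before step $\ell$, (4) gives $\|(\alpha_\ell[\mu]-\alpha^-)(\Phi)\|\le3N^{-8}$. For $|q|\le\beta$ we have $Y_{\alpha^-}(q)\ge e^{-\beta/8}$, so (3) gives $Y_{\alpha_\ell[\mu]}(q)\le2Y_{\alpha^-}(q)$. Proposition 1, applied to $\alpha_\ell[\mu]$ with $s=\beta/8$, yields

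$$\sum_{j\text{ live}}\mu(B_j\mid A_j)\le\delta N.$$

By Hoeffding's inequality, the step freezes at most $2\delta N$ positions, except with probability $e^{-2\delta^2N}$. The total over all steps is at most $\varepsilon N/2$.

### A.3 Live patches have small weights

Given the transcript before step $\ell$, the vector $\alpha^+(\Phi)$ is an average of $N$ independent vectors of norm at most $1$. The term of a live position has mean

$$\sum_E\mu(E\mid A_j)\,\mu_{2\ell}(\Phi(\bar u_j^\ell)\mid E),$$

where $E$ runs over its two cells. By (4), this is within $9N^{-8}$ of its term in $\alpha^-(\Phi)$. Chebyshev's inequality gives $\|(\alpha^+-\alpha^-)(\Phi)\|\le2N^{-1/3}$, except with probability $N^{-1/3}$.

Since $e^{\beta/4}\le N^{1/4}$, inequality (3) now gives $Y_{\alpha^+}(q)\ge Y_{\alpha^-}(q)/2$ for all $|q|\le\beta$. By Jensen's inequality,

$$Z(q):=\int e^{\langle q,u\rangle}d\alpha^+\ge Y_{\alpha^+}(q)^8.$$

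Thus, for every $j$ still live, every $x$ in the updated $A_j$, and every $|q|\le\beta$,

$$w_j(x):=\frac{e^{\langle q,\bar u_j^\ell(x)\rangle}}{NZ(q)}\le\kappa:=\Big(\frac4\delta\Big)^8\frac{e^\beta}N.\tag{5}$$

### A.4 Attention averages survive later resampling

We use Bernstein's inequality in Hilbert space [24]. For independent centered vectors of norm at most $a$, with total second moment at most $V$, the sum has norm at least $t$ with probability at most $2\exp(-t^2/(2V+2at/3))$.

Put $\eta=C\sqrt{\kappa\log N}$, which is at most $1/2$ by (2). Consider independent vectors $\xi_j=w_j(1,u_j)$ with $0\le w_j\le\kappa$ and $|u_j|\le1$, and let $W=\sum_j\mathbb Ew_j$. Their total second moment is at most $2\kappa W$. So, except with probability $N^{-12}$,

$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le\eta(1+W).\tag{6}$$

Fix $\ell$ and, for now, a vector $|q|\le\beta$ determined by $O$ and the transcript through step $\ell$. Put

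$$\xi_j(x)=w_j(x)\big(1,\bar u_j^\ell(x)\big),\qquad\bar\xi=\frac1{Z(q)}\int e^{\langle q,u\rangle}(1,u)\,d\alpha^+.$$

We claim that the *final* image satisfies

$$\Big\|\sum_{j=1}^N\xi_j(x_j)-\bar\xi\Big\|\le CL\eta.\tag{7}$$

Positions frozen by step $\ell$ contribute equally to the two terms. For a cell $E$ entered at a step $m\ge\ell$, inequalities (3), (4) and $Z(q)\ge e^{-\beta}$ give

$$\|\mu_{2m}(\xi_j\mid E)-\mu(\xi_j\mid E)\|\le N^{-6}.\tag{8}$$

*Original patches.* Condition on the transcript through step $\ell$, and apply (6) to $\xi_j(x_j')$ for the live $j$. The first coordinate of $\bar\xi$ is $1$, so (8) gives $W\le2$. The sum is therefore within $C\eta$ of the contribution of these positions to $\bar\xi$. Their total weight $\sum_jw_j(x_j')$ is at most $4$.

*Later replacements.* Let $m>\ell$. Condition on the transcript through step $m-1$ and on the set $J$ frozen at step $m$. For $j\in J$, the patches $x_j'$ and $x_j$ are independent, with laws $\mu(\cdot\mid B_j)$ and $\mu_{2m}(\cdot\mid B_j)$. Both satisfy (5), because $B_j$ lies in the set $A_j$ left after step $\ell$.

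Apply (6) to $\sum_J\xi_j(x_j')$ and to $\sum_J\xi_j(x_j)$. The first sum has total weight at most $4$. Its expected weight therefore satisfies $W\le4+\eta(1+W)$, so $W\le9$. By (8), the means of the two sums differ by at most $N^{-5}\le\eta$. The sums thus differ by at most $C\eta$. Adding over $m$ proves (7), except with probability $2LN^{-12}$.

*The actual queries.* We need (7) for $q=(W_\ell^{K,h})^\top W_\ell^{Q,h}\bar u_i^\ell(x_i)$, and $x_i$ may depend on later steps.

Implement each replacement by rejection sampling from an independent list of $\mu_{2m}$-samples attached to that position and step. An entered cell has $\mu_{2m}$-mass at least $N^{-2}/2$. So the first $N^3$ entries always suffice, except with probability $Ne^{-N/2}$. Hence $x_i$ is one of at most $N^4$ candidates attached to position $i$, including $x_i'$.

Condition additionally on $x_i'$ and all lists of position $i$. The conditional laws at the other positions are unchanged. Each candidate now gives a query determined by the transcript before step $\ell$. The preceding argument applies with position $i$ omitted, which costs at most $4\kappa\le C\eta$. A union bound over positions, candidates, heads and layers gives (7) for all actual queries, except with probability $N^{-2}$.

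Dividing by the first coordinate, each softmax average of the tokens $\bar u_j^\ell(x_j)$ is within $CL\eta$ of its reference value. The same holds for the final pooling: take $\ell=L+1$, $q=0$ and $\alpha^+=\alpha_{L+1}[\mu_{2L+1}]$, and use the queries of round $2L+1$.

### A.5 Propagation through the network

Let $D_\ell=\max_i|z_i^\ell-\bar z_i^\ell(x_i)|$, where $z_i^\ell$ is the true state on the final image. Then $D_0=0$.

Moving every token by at most $r$ within the unit ball changes each score by at most $2\beta r$. Each softmax row then changes by at most $4\beta r$ in $\ell_1$, and each softmax average by at most $(1+4\beta)r$. Therefore

$$D_\ell\le G_\ell(1+4\beta)(D_{\ell-1}+CL\eta).$$

It follows that $|f(X)-\bar f|\le CL^2G(1+4\beta)^L\eta$. Squaring and substituting $\eta$ gives

$$|f(X)-\bar f|^2\le CL^{12}(5\log N)^{2L+1}\,\frac{G^2e^\beta}{\varepsilon^8N}\le\frac14,$$

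when the constant in (2) is large enough. The exceptional probabilities for both labels sum to less than $0.01$. ∎

## B Proof of Proposition 2

Write $\gamma_\theta$ for the Gaussian with mean $\theta$ and identity covariance. For a Markov kernel $K$, write $\nu K$ for the image of $\nu$, and $K\varphi(x)=\int\varphi\,dK(x,\cdot)$.

**Lemma 1.** *Let $k\ge3$ be an integer, $0<\varepsilon'\le1/2$ and $\Delta=Ck^3/\varepsilon'^2$. Let $1\le r\le\sqrt n/\Delta$. There are Markov kernels $K_O$ from $\mathbb R^r$ to $\mathbb R^n$, indexed by orthogonal matrices $O$, with two properties.*

1. *If $|\theta|\le\sqrt r$, then $d_{\rm TV}(\gamma_\theta K_O,\gamma_{O(\theta,0)})\le3\varepsilon'$.*
2. *If $O$ is Haar distributed, $x\in\mathbb R^r$ and $\|\varphi\|\le1$, then $\mathbb E_O\|K_O\varphi(x)-K_O\varphi(0)\|\le C2^{-k/4}$.*

*Proof.* **Matching moments.** Let $s_0,\dots,s_k$ be the Chebyshev extremal nodes of $[1,1+k^2]$. Let $c_j$ be the Lagrange weights for evaluation at $0$, so that $p(0)=\sum_jc_jp(s_j)$ in degree at most $k$. These weights alternate in sign. Applying the formula to the Chebyshev polynomial gives

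$$1\le\bar c:=\sum_j|c_j|=\cosh\big(k\operatorname{arcosh}(1+2/k^2)\big)\le\cosh2<4.$$

Put $R=2\sqrt{r/\varepsilon'}$ and $\sigma=20R\sqrt k/\varepsilon'$. Let $\zeta$ be a standard Gaussian in $\mathbb R^r$ conditioned on $|\zeta|\le2\sqrt{rk}$, an event of probability at least $1-e^{-k}$. Let $\Gamma_j^x$ be the law of $x+s_j\sigma\zeta$. For $|x|\le R$, define the signed measures

$$Q_x=\sum_j\Big[\frac{\varepsilon'|c_j|}{\bar c}\,\Gamma_j^0-(1-\varepsilon')c_j(\Gamma_j^x-\Gamma_j^0)\Big],\qquad\tilde M_x=(1-\varepsilon')\delta_x+Q_x.$$

The measure $Q_x$ has total mass $\varepsilon'$. Both measures are supported in the ball of radius $Ck^3r/\varepsilon'^{3/2}\le\sqrt n/3$.

If $p$ has degree at most $k$, so does $s\mapsto\mathbb Ep(x+s\sigma\zeta)$. Hence $\sum_jc_j\Gamma_j^x(p)=p(x)$. It follows that $\tilde M_x-\tilde M_0$ annihilates all such $p$. Its total variation norm is at most $10$.

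**Positivity.** Removing the conditioning on $\zeta$ changes $Q_x$ by at most $Ce^{-k}$. After this change, the $j$th term has density at least $|c_j|(\varepsilon'/4-|\Lambda-1|)$ with respect to $\mathcal N(0,s_j^2\sigma^2I)$. Here $\Lambda=e^{a\omega-a^2/2}$, with $\omega$ standard normal and $a=|x|/(s_j\sigma)\le\varepsilon'/(20\sqrt k)$.

The event $|\Lambda-1|>\varepsilon'/4$ forces $|\omega|>2\sqrt k$, and so has probability at most $2e^{-2k}$. Also $\mathbb E(\Lambda-1)^2\le1$. By Cauchy–Schwarz, the negative part of $Q_x$ has mass at most $Ce^{-k}$.

Replace $Q_x$ by its positive part, rescaled to mass $\varepsilon'$. This turns $\tilde M_x$ into a probability measure $M_x$ with $\|M_x-\tilde M_x\|\le Ce^{-k}$. For $|x|>R$, put $M_x=M_0$.

**The kernel.** Independently draw $z\sim M_x$, a uniform unit vector $w\in\mathbb R^{n-r}$, and $\rho^2\sim\chi^2_{n-r}$ conditioned on $\rho^2\ge n/2$. Output $O\hat z$, where

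$$\hat z=\big(z,\ \sqrt{\rho^2-|z|^2}\;w\big).$$

**Property 1.** Let $x\sim\gamma_\theta$. By Markov's inequality, $|x|>R$ has probability at most $\varepsilon'$. When $|x|\le R$, we have $z=x$ with probability at least $1-\varepsilon'$.

A sample of $\gamma_{(\theta,0)}$ has the form $(x,\sqrt\chi\,w)$ with $\chi\sim\chi^2_{n-r}$. The density of $\chi$ is unimodal and at most $C/\sqrt n$. So for $|x|\le R$, the laws of $\chi$ and $\rho^2-|x|^2$ are within total variation distance $C/n+CR^2/\sqrt n\le\varepsilon'$. The three errors sum to at most $3\varepsilon'$.

**Property 2.** We may assume $|x|\le R$. Fix $\rho$, and let $\nu$ be the image of $\tilde M_x-\tilde M_0$ under the random map $z\mapsto\hat z$. It is supported on the sphere of radius $\rho$.

Averaging a polynomial in $\hat z$ over $w$ leaves only even powers of the square root. The result is a polynomial in $z$ of no larger degree. Thus $\nu$ annihilates polynomials of degree at most $k$.

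We use two standard facts on spherical harmonics [25]. Let $P_j$ be the Gegenbauer polynomials for $S^{n-1}$, with $P_j(1)=1$. First, the addition theorem gives

$$\mathbb E_O\langle\varphi(O\hat z),\varphi(O\hat z')\rangle=\sum_ja_jP_j\big(\langle\hat z,\hat z'\rangle/\rho^2\big),\qquad a_j\ge0,\quad\sum_ja_j\le1.$$

Second, Laplace's formula states that $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,U)^j$, where $U$ is a coordinate of a uniform point on $S^{n-2}$. Hence $|P_j|\le1$ on $[-1,1]$. Splitting on $|U|\le1/2$ also gives $|P_j(t)|\le2^{-j/2}+Ce^{-cn}$ for $|t|\le1/2$.

Since $|z|,|z'|\le\rho/2$, we have $|\langle\hat z,\hat z'\rangle|/\rho^2\le1/4+|\langle w,w'\rangle|$. For independent $w,w'$, this exceeds $1/2$ with probability at most $Ce^{-cn}$. The terms with $j\le k$ vanish against $\nu\otimes\nu$, so

$$\mathbb E_O\Big\|\int\varphi(O\hat z)\,d\nu\Big\|^2\le100\big(2^{-k/2}+Ce^{-cn}\big)\le C2^{-k/2}.$$

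The last step uses $n\ge\Delta^2$. Averaging over $\rho$ and replacing $\tilde M$ by $M$ proves Property 2. ∎

**The chain.** Take $\varepsilon'=\varepsilon/(12T)$, and take $k=\lceil C\log N\rceil$ so that the bound in Property 2 is at most $N^{-14}$. Set $d_0=d$ and $d_t=\lfloor\sqrt{d_{t-1}}/\Delta\rfloor$.

The hypothesis gives $d^{\,2^{-T}}\ge4\Delta^2b^2$. By induction, $d_t\ge d^{\,2^{-t}}/(4\Delta^2)\ge b^2$ for $t\le T$.

Let $K_t$ be the kernel from $\mathbb R^{d_t}$ to $\mathbb R^{d_{t-1}}$ with an independent Haar matrix $O_t$. Define

$$\mu_t=\delta_0K_tK_{t-1}\cdots K_1,\qquad\mu^y=\gamma_{yb\mathbf e_1}K_TK_{T-1}\cdots K_1.$$

Let $v$ be the image of $\mathbf e_1$ under the successive embeddings $\theta\mapsto O_t(\theta,0)$. It is uniform on the sphere. Markov kernels do not increase total variation distance, so Property 1 gives $d_{\rm TV}(\mu^y,\gamma_{ybv})\le3T\varepsilon'=\varepsilon/4$.

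Fix $O_1,\dots,O_{t-1}$ and $\varphi$, and put $\varphi'=K_{t-1}\cdots K_1\varphi$. Then

$$\mu^y(\varphi)-\mu_t(\varphi)=\int\big[K_t\varphi'(x)-K_t\varphi'(0)\big]\,d(\gamma_{yb\mathbf e_1}K_T\cdots K_{t+1})(x).$$

The measure on the right is independent of $O_t$. Property 2 now gives the chain condition. ∎

## C Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Apply Proposition 2 with $T=2L+1$, which (1) permits, and then apply Theorem 3.

Given $O$, couple each patch of $X'^{\,y}$ to a sample of $\mathcal N(ybv,I_d)$, independently across positions, with disagreement probability at most $\varepsilon/4$. This produces a clean image of class $y$. By the Chernoff bound, it differs from $X'^{\,y}$ in at most $\varepsilon N/2$ patches, except with probability $e^{-\varepsilon N/12}$.

So with probability at least $0.98$, both $X^0$ and $X^1$ are admissible attacks on their clean images, and $|f(X^0)-f(X^1)|\le1$. On this event, $f(X^0)\le-1$ and $f(X^1)\ge1$ cannot both hold. The robust accuracies on the two classes therefore sum to at most $1.02$. ∎

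**Proof of Theorem 2.** Use the network of Section 5.2. The definitions give $d\le n\le200\,dNe^{-\beta}$, and fewer than $N/d$ positions are left over.

*Gain and width.* Each summand of $\psi$ is $(4/b)$-Lipschitz in $w_s$. Hence $\operatorname{Lip}\psi\le4/(b\sqrt n)$ and $\operatorname{Lip}F_1\le4R\sqrt n/(b\lambda)$. It follows that

$$G^2\le Cdn(1+\beta)\le Cd^2Ne^{-\beta}\log N.$$

The width is $nd+O(\log^3N)$, and $n\le200d$ when $\beta=\log N$.

*Attention.* Scores within a window equal $\beta(1-\lambda^2)\ge\beta-1$, and all other scores are at most $1$. If $M>1$, the weight that a token places outside its own window is at most

$$\frac{eN}{ne^{\beta-1}}\le2Me^{2-\beta}\le\frac1{6\sqrt d}.$$

If $M=1$, this weight is zero. The weights are constant on each window. So for a token in window $m$, slot $s$ of $nRa/\lambda$ is within $2R/(6\sqrt d)=1$ of the clipped patch in slot $s$ of that window. Its vote is therefore within $4/b$ of the value of $\psi$ on the clipped window.

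*Clean windows.* Call a window good if its $n\times d$ noise matrix has operator norm at most $3\sqrt n$. By Gaussian concentration, this fails with probability at most $e^{-d/2}$.

On a good clean window with $y=0$, we have $\psi\le36/b^2$. With $y=1$, at most a fraction $36/b^2$ of its patches have $\langle v,x\rangle<b/2$. Taking $P=vv^\top$ then gives $\psi\ge1-36/b^2$.

*Attacked images.* A clean patch is changed by clipping with probability at most $e^{-d/2}$. By Markov's inequality, except with probability $200e^{-d/2}$, at most $1\%$ of the windows are not good and at most $1\%$ of the clean patches are clipped.

Changing one argument of $\psi$ changes its value by at most $1/n$, and all votes lie in $[0,1]$. Thus, for every admissible attack, the average vote differs from $y$ by at most

$$\varepsilon+0.01+0.01+\frac1d+\frac{36}{b^2}+\frac4b<\frac38.$$

Since $g(t)=8t-4$, this gives $(2y-1)f\ge1$. ∎

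**Proof of Corollary 1.** Condition (1) holds for large $d$. By Theorem 1, robust networks have $G^2e^\beta\ge N^{1-o(1)}$. The network of Theorem 2 has $G^2e^\beta\le N^{1+o(1)}$, and padding it with identity layers changes neither $G$ nor $\beta$. This proves the first claim.

If $G=N^{o(1)}$, robustness forces $\beta\ge(1-o(1))\log N$. A head attaining $\beta$ has $\sigma_{\max}^2(W^Q)+\sigma_{\max}^2(W^K)\ge2\beta$. The construction with $\beta=\log N$ has $G=N^{o(1)}$ and query–key penalty exactly $2\log N$. ∎
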